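\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\reset}{reset}

\title{Learning shallow quantum circuits and their output states:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Liu, Broughton, Kim, Anshu, Landau and McClean proved that shallow quantum circuits, and the states they prepare on a 2D lattice, can be learned in polynomial time from single-qubit measurements. We give a short, self-contained proof of both results with all of their guarantees. To learn a state of depth $d$, we minimize the standard local cost function on two staggered families of strips, which gives two circuits $V$ and $W$. The state is then prepared by applying $V$, applying $W^\dagger$, resetting most of the qubits, and applying $W$. This step is analyzed with one lightcone and the triangle inequality. The proof uses no entropy inequalities and no covering schemes. It keeps the original learned depth $3d$, which the later proof of Landau and Liu raises to $5d$, and it lowers the number of copies from $\tilde\bigO(n^{50}/\eps^{64})$ to $\tilde\bigO(n^2/\eps^4)$.
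\end{abstract}

\section{Introduction}

A shallow quantum circuit can be hard to simulate, although each of its output qubits depends on only a few gates. It is therefore easy to learn what such a circuit does near any one qubit, and the difficulty is to assemble this information into a single circuit. Huang et al.~\cite{HLB} overcame the difficulty in two settings.

\begin{theorem*}[Main theorem of \cite{HLB}]
Both of the following tasks take polynomial time. (1) From access to a constant-depth $n$-qubit circuit $U$ of unknown architecture, find a circuit close to $U$ in diamond distance. (2) From copies of $\ket\psi=U\ket{0^n}$, where $U$ is a constant-depth circuit on a 2D lattice, find a circuit whose output is close to $\ket\psi$ in trace distance.
\end{theorem*}

This paper gives a simpler proof. Most of the difficulty of the theorem lies in part (2), and so does most of our saving. We show that two circuits, each correct away from a family of parallel lines, can be glued into a circuit for $\ket\psi$ in a single step. For part (1) we keep the identity on which the original proof rests and shorten the argument around it.

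\subsection{Background}

\paragraph{Learning the unitary}
The proof of part (1) in \cite{HLB} writes $U\otimes U^\dagger$ as a product of swaps and conjugated swaps. This identity also appears in the theory of quantum cellular automata~\cite{ANW}, and the resulting learning problem is revisited in \cite{LL,Haah}. The full proof in \cite[Section 5]{HLB} estimates and thresholds Pauli coefficients, projects the estimated gates onto the unitary group, and treats finite gate sets by a separate argument that identifies observables up to permutations of the qubits.

\paragraph{Learning the output state}
The proof of part (2) in \cite[Section 8]{HLB} disentangles the state into strips by dynamic programming. It then learns the leftover strips by solving a second constraint problem of a different kind. This requires a robust theorem that locally consistent states are globally close, which is derived from Uhlmann's theorem, strong subadditivity, and the Fannes--Audenaert and Pinsker inequalities.

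The simplest later proof we know, and the closest to ours, is due to Landau and Liu~\cite{LL}. They invert the state on a small patch, reset the patch, and undo the inversion. They arrange the patches in a covering scheme built from a lattice coloring, and they extract a circuit by following the backward lightcone through all layers of resets. This works in every dimension, but in 2D it takes three layers and gives depth $5d$ in place of $3d$. Kim, Kim and Ranard~\cite{KKR} independently obtained depth $\bigO(d)$ in every fixed dimension from $\tilde\bigO(n^2/\eps^2)$ copies, through a theory of locally extendible states. Recent work treats mixed states~\cite{Hu} and random brickwork circuits~\cite{AHS}.

\paragraph{Ideas that we borrow}
The reset step is from \cite{LL}, and Lemma~\ref{lem:glue} is a robust two-layer case of their reconstruction. Dynamic programming along a strip is from \cite{HLB}, as is the purification argument in Lemma~\ref{lem:noanc}. The cost function is standard in variational algorithms~\cite{Khatri,Cerezo}, shifted strips are familiar from Baker's technique~\cite{Baker}, and the estimators are classical shadows~\cite{HKP} used as in \cite{HLB}. Our contribution is to run one strip search twice and join the two results by one round of resets. We prove every lemma that we use.

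\subsection{Our Results}

\begin{theorem}[Learning the unitary; see Theorem~\ref{thm:unitary}]
A constant-depth circuit of arbitrary architecture can be learned to diamond distance $\eps$ from $\bigO(n^2\log(n)/\eps^2)$ samples in polynomial time. Over a finite gate set, $\bigO(\log n)$ samples suffice to learn it exactly.
\end{theorem}

\begin{theorem}[Learning the state; see Theorem~\ref{thm:state}]
For a state of depth $d$ on a 2D lattice, a depth-$3d$ circuit preparing it to trace distance $\eps$ can be learned from $2^{\bigO(d^2)}n^2\log(n)/\eps^4$ copies in time $(nd/\eps)^{\bigO(d^3)}$. For constant $d$ and a finite gate set, $\bigO(\log n)$ copies and $\bigO(n\log n)$ time suffice to learn it exactly.
\end{theorem}

Theorems~\ref{thm:unitary} and~\ref{thm:state} imply every claim of Theorems 5 and 9 of \cite{HLB}, which are the formal versions of parts (1) and (2).

\subsection{Discussion}

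\paragraph{What is simpler}
The table compares three proofs of part (2), with copies counted at constant $d$.
\begin{center}
\begin{tabular}{l|c|c|p{8cm}}
Proof & Depth & Copies & Passage from local to global\\ \hline
\cite{HLB} & $3d$ & $\tilde\bigO(n^{50}/\eps^{64})$ & Two different constraint problems, approximate disentangling, entropy inequalities\\
\cite{LL} & $5d$ & $\tilde\bigO(n^4/\eps^4)$ & Lattice coloring, covering scheme, lightcones through three layers of resets\\
Here & $3d$ & $\tilde\bigO(n^2/\eps^4)$ & A shortest path, then the one-line estimate~\eqref{eq:chain}
\end{tabular}
\end{center}
The shortest path is our only ingredient that \cite{LL} does not need. In part (1), one rounding of real numbers handles both unknown supports and finite gate sets, and a matrix exponential replaces the projection onto unitaries.

\paragraph{Scope}
We do not revisit the other results of \cite{HLB}, such as the refinements for geometrically local unitaries, or the higher-dimensional results of \cite{LL,KKR}.

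\section{Technical overview}

\subsection{Learning $U$}

Let $S_j$ swap qubit $j$ with an ancilla. The operators $U^\dagger S_jU$ commute, each acts on a constant number of qubits, and their product is $U\otimes U^\dagger$ up to a layer of swaps. We estimate their Pauli coefficients and round the estimates. Rounding restores every zero coefficient, so the learned gates are local and fit into constant depth. Over a finite gate set it restores every coefficient.

\subsection{Learning $U\ket{0^n}$}

Cut the lattice into vertical strips and delete the gates of $U$ that cross a cut. The inverse of the remaining circuit maps $\ket\psi$ to a state that is $\ket0$ on every site far from the cuts. Strips are one-dimensional, so we can find some circuit $V$ with this property by computing shortest paths. We then shift the cuts by half a strip and find a second circuit $W$. The learned circuit is shown below in horizontal cross-section, with time running upward from $\ket{0^n}$.
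\[
\begin{tikzpicture}[x=1.9cm,y=0.6cm]
\foreach \a/\b in {0/1,1/3,3/5,5/6}
  {\draw (\a+.03,0) rectangle node{$V$} (\b-.03,1);}
\foreach \a/\b in {0/2,2/4,4/6}
  {\draw (\a+.03,1.2) rectangle node{$W^\dagger$} (\b-.03,2.2);
   \draw (\a+.03,3.6) rectangle node{$W$} (\b-.03,4.6);}
\foreach \a/\b in {0.03/1.75,2.25/3.75,4.25/5.97}
  {\fill[gray!30] (\a,2.4) rectangle node[black]{reset to $\ket0$} (\b,3.4);}
\foreach \s in {2,4}
  {\draw[blue,thick,dashed] (\s-.25,3.4)--(\s-.25,2.2)--(\s-.75,0);
   \draw[blue,thick,dashed] (\s+.25,3.4)--(\s+.25,2.2)--(\s+.75,0);}
\end{tikzpicture}
\]
On input $V^\dagger\ket\psi$ this circuit outputs $\ket\psi$, because the qubits that it resets are already $\ket0$. Its output depends only on the inputs between the dashed lines. These inputs are far from the cuts of $V$, so there $V^\dagger\ket\psi$ agrees with $\ket{0^n}$. Hence the circuit also outputs $\ket\psi$ on input $\ket{0^n}$.

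\section{Preliminaries}

Throughout, $n\ge2$, $d\ge1$ and $\eps,\delta\in(0,\frac12]$. A circuit consists of layers of disjoint two-qubit gates, and we ignore global phases. The learner knows $d$, and it knows the gate set when that set is finite. A finite gate set has constant size. Arithmetic on real numbers and linear algebra on matrices of constant size have unit cost.

We write $\psi$ for $\proj\psi$, $\|\cdot\|$ for the operator norm, and $|P|$ for the weight of a Pauli string $P$. The notation $\rho\approx_\eta\sigma$ means $\frac12\|\rho-\sigma\|_1\le\eta$. This relation is preserved by channels.

The \emph{lattice} is a rectangular grid of $n$ sites, and the gates of a \emph{lattice circuit} join neighboring sites. In an \emph{extended lattice}, some sites also carry one ancilla. For a set $X$ of sites, $X^{+r}$ is the set of sites within graph distance $r$ of $X$. A ball $\{j\}^{+r}$ has at most $(2r+1)^2$ sites.

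\begin{fact}[Lightcones]\label{fact:cone}
Let $C$ be a circuit of depth $D$, and let $O$ act on a set $X$ of qubits. Conjugate $O$ by $C$ or by $C^\dagger$ one layer at a time, each time enlarging the set by the qubits of the gates that touch it. The final set is the \emph{lightcone}. It has at most $2^D|X|$ qubits, and for a lattice circuit it lies in $X^{+D}$. All other gates cancel, so the conjugated operator is supported on the lightcone and is unchanged if gates not contained in the lightcone are deleted.
\end{fact}

\begin{fact}[Exact synthesis \cite{Barenco,Shende}]\label{fact:synth}
A unitary on $k\ge2$ qubits can be written, in time $2^{\bigO(k)}$, as a product of $2^{\bigO(k)}$ two-qubit gates. By routing with swaps, the gates can be placed on the edges of any connected graph on these qubits.
\end{fact}

\begin{definition}[Samples]
A \emph{sample of a state} is the product state $\ket\phi$ observed when each qubit is measured in an independent, uniformly random Pauli basis. A \emph{sample of a unitary} $U$ consists of a product $\ket\xi$ of independent, uniformly random single-qubit stabilizer states, together with a sample $\ket\phi$ of $U\ket\xi$.
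\end{definition}

These are the randomized measurement datasets of \cite{HLB}. We use them only to estimate the real numbers
\[
s(P)=\bra\psi P\ket\psi,\qquad u(P,Q)=2^{-n}\Tr(Q\,U^\dagger PU),
\]
which we call \emph{coefficients} of weight $|P|$ and $|P|+|Q|$, respectively. Here $\ket\psi=U\ket{0^n}$ and $U$ has depth $d$. When the goal is to learn $U$, its circuit $C$ may use any number $m$ of work qubits, so that $C(I\otimes\ket{0^m})=U\otimes\ket{0^m}$. In that case
\begin{equation}\label{eq:work}
U^\dagger PU=(I\otimes\bra{0^m})\,C^\dagger PC\,(I\otimes\ket{0^m}).
\end{equation}

\begin{lemma}[Estimating and rounding]\label{lem:est}
Fix a list of $M$ coefficients of weight at most $k$. Each of the following can be done from $N$ samples in time $\bigO(kMN)$, with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For $\eta\in(0,1)$ and $N=\bigO(9^k\log(M/\delta)/\eta^2)$, estimate all of them within $\eta$, in such a way that every zero coefficient is estimated by zero.
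\item[(b)] For $k,d=\bigO(1)$, a finite gate set and $N=\bigO(\log(M/\delta))$, find all of them exactly.
\end{enumerate}
\end{lemma}

\begin{proof}
With probability $3^{-|P|}$ the measured bases match $P$ on its support, and then $\bra\phi P\ket\phi$ is the outcome of measuring $P$. Otherwise $\bra\phi P\ket\phi=0$. Also $\mathbb E\,\bra\xi Q\ket\xi\bra\xi Q'\ket\xi=3^{-|Q|}\delta_{QQ'}$, as one checks on a single qubit. Since $U^\dagger PU=\sum_{Q}u(P,Q)Q$, we get
\[
s(P)=\mathbb E\;3^{|P|}\bra\phi P\ket\phi,\qquad
u(P,Q)=\mathbb E\;3^{|P|+|Q|}\bra\phi P\ket\phi\bra\xi Q\ket\xi .
\]
These random variables are bounded by $3^k$. By Hoeffding's inequality and a union bound, all $M$ sample means have error less than $\eta/2$ with probability at least $1-\delta$. For (a), round each mean to the nearest multiple of $\eta$.

For (b), a coefficient is determined by $P$, $Q$, and the gates and work qubits in the lightcone of $P$. Up to renaming qubits there are $\bigO(1)$ possibilities. All coefficients therefore lie in a finite set $\Lambda\subset\mathbb R$ that is independent of $n$ and $m$ and can be listed in constant time. Take a constant $\eta$ below the smallest gap in $\Lambda$, and round to the nearest element of $\Lambda$.
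\end{proof}

\section{Learning shallow circuits of arbitrary architecture}

\begin{theorem}[Learning the unitary]\label{thm:unitary}
Let $U$ be an $n$-qubit unitary implemented by a circuit of depth $d=\bigO(1)$, with arbitrary two-qubit gates between arbitrary pairs and any number of work qubits. From $\bigO(n^2\log(n/\delta)/\eps^2)$ samples, a classical algorithm finds in time $\mathrm{poly}(n)\log(1/\delta)/\eps^2$ a circuit on $2n$ qubits with the following property. With probability at least $1-\delta$, it has constant depth and the channel $\mathcal E$ that it induces on the first $n$ qubits satisfies $\|\mathcal E-U(\cdot)U^\dagger\|_\diamond\le\eps$.

Over a finite gate set, the same holds with error zero, $\bigO(\log(n/\delta))$ samples and time $\mathrm{poly}(n)\log(1/\delta)$.
\end{theorem}

\begin{proof}
Let $S_j=\frac12\sum_{P\in\{I,X,Y,Z\}}P_j\otimes P_{j'}$ swap qubit $j$ with an ancilla $j'$, and let $S=\prod_jS_j$. With $U$ acting on the first $n$ qubits, put
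\begin{equation}\label{eq:R}
R_j=U^\dagger S_jU=\frac I2+\frac12\sum_{P\in\{X,Y,Z\}}\sum_Qu(P_j,Q)\,Q\otimes P_{j'} .
\end{equation}
The $R_j$ commute, and $S\prod_jR_j=SU^\dagger SU=U\otimes U^\dagger$. Let $k=2^d$. By Fact~\ref{fact:cone} and \eqref{eq:work}, $u(P_j,Q)$ vanishes unless $Q$ is supported in the lightcone $L_j$ of output $j$, and $|L_j|\le k$. If a qubit lies in $L_j$, then $j$ lies in that qubit's lightcone in the opposite direction. So each qubit lies in at most $k$ of the sets $L_j$.

Apply Lemma~\ref{lem:est}(a), with $\eta=\eps/(6\cdot4^kn)$, to the $\mathrm{poly}(n)$ coefficients $u(P_j,Q)$ with $|Q|\le k$. Substituting the estimates in \eqref{eq:R} gives a Hermitian operator $\hat R_j$. Zero coefficients stay zero, so $\hat R_j$ is supported on $L_j\cup\{j'\}$ and $\|\hat R_j-R_j\|\le\frac32 4^k\eta$. Define the unitary
\[
G_j=e^{i\pi(I-\hat R_j)/2}.
\]
Since $R_j$ has eigenvalues $\pm1$, we have $R_j=e^{i\pi(I-R_j)/2}$. The bound $\|e^{iH}-e^{iH'}\|\le\|H-H'\|$ for Hermitian $H,H'$ now gives $\|G_j-R_j\|\le3\cdot4^k\eta=\eps/(2n)$.

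Place the $G_j$ one at a time, each in the first layer where it overlaps no gate already placed. Each overlaps fewer than $k^2$ others, so at most $k^2$ layers are used. Append $S$ and compile by Fact~\ref{fact:synth} to get a constant-depth circuit. The product of the $R_j$ does not depend on their order, so this circuit is within $\eps/2$ of $U\otimes U^\dagger$ in operator norm, and hence within $\eps$ in diamond norm. Initializing the ancillas to any fixed state and discarding them at the end does not increase the error.

Over a finite gate set, use Lemma~\ref{lem:est}(b), which gives $G_j=R_j$. In both cases the sample and time bounds are those of Lemma~\ref{lem:est}.
\end{proof}

\section{Learning output states on a 2D lattice}

\begin{theorem}[Learning the state]\label{thm:state}
Let $\ket\psi=U\ket{0^n}$ for a lattice circuit $U$ of depth $d$, and fix a constant $t>0$. A classical algorithm achieves each of the following with probability at least $1-\delta$.
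\begin{enumerate}
\item For arbitrary gates and any $d$, it finds a depth-$3d$ circuit on an extended lattice with at most $tn$ ancillas, whose output $\rho$ on the $n$ system qubits satisfies $\rho\approx_\eps\psi$. It uses $2^{\bigO(d^2)}n^2\log(n/\delta)/\eps^4$ samples and time $(nd/\eps)^{\bigO(d^3)}\log(1/\delta)$.
\item For a finite gate set and $d=\bigO(1)$, it finds such a circuit whose output is exactly $\ket\psi\otimes\ket{\mathrm{junk}}$. It uses $\bigO(\log(n/\delta))$ samples and time $\bigO(n\log(n/\delta))$.
\item For a finite gate set and $d=\bigO(1)$, it finds a lattice circuit $C$ of depth $2^{\bigO(d^2)}$, without ancillas, such that $|\bra{0^n}C^\dagger\ket\psi|^2\ge1-\eps$. It uses $\bigO(\log(n/\delta))$ samples and time $(n/\eps)^{\bigO(1)}\log(1/\delta)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The factor $\log(1/\delta)$ in the first and third running times comes only from averaging over the samples. It is suppressed in \cite[Theorem 9]{HLB}.
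\end{remark}

\begin{definition}[Local cost]
For a pure state $\ket\chi$, a circuit $V$ and a set $A$ of sites, let
\[
c_A(V;\chi)=\sum_{j\in A}\bra\chi V\,\proj1_j\,V^\dagger\ket\chi .
\]
\end{definition}

By the union bound, measuring $A$ in $V^\dagger\ket\chi$ gives all zeros with probability at least $1-c_A(V;\chi)$. This probability is the squared overlap of $V^\dagger\ket\chi$ with the corresponding post-measurement state. Pure states with squared overlap $p$ are at trace distance $\sqrt{1-p}$. Hence, for $0\le\eta<1$,
\begin{equation}\label{eq:zero}
c_A(V;\chi)\le\eta^2\quad\Longrightarrow\quad V^\dagger\chi V\approx_\eta\proj0_A\otimes\alpha\quad\text{for some pure state }\alpha .
\end{equation}

\subsection{Gluing two circuits}

Let $\reset_B(\sigma)=\proj0_B\otimes\Tr_B\sigma$.

\begin{lemma}[Gluing]\label{lem:glue}
Let $V,W$ be lattice circuits of depth $d$. Let $A,B$ be sets of sites such that the complement $F$ of $B$ satisfies $F^{+2d}\subseteq A$. If $c_A(V;\psi)$ and $c_B(W;\psi)$ are at most $\eta^2$, where $0\le\eta<1$, then
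\[
\rho:=W\reset_B\!\big(W^\dagger V\proj{0^n}V^\dagger W\big)W^\dagger\;\approx_{3\eta}\;\psi .
\]
Moreover, $\rho$ is prepared by a depth-$3d$ circuit with one ancilla on each site of $F^{+2d}\setminus F$.
\end{lemma}

\begin{proof}
Consider the channel $\Phi(\sigma)=W\reset_B(W^\dagger V\sigma V^\dagger W)W^\dagger$. The reset keeps only the marginal on $F$, and $W^\dagger V$ has depth $2d$. By Fact~\ref{fact:cone}, $\Phi(\sigma)$ therefore depends only on the marginal of $\sigma$ on $F^{+2d}\subseteq A$. By \eqref{eq:zero}, we have $V^\dagger\psi V\approx_\eta\proj0_A\otimes\alpha$ and $W^\dagger\psi W\approx_\eta\proj0_B\otimes\beta$. Since $\rho=\Phi(\proj{0^n})$,
\begin{equation}\label{eq:chain}
\rho=\Phi\big(\proj0_A\otimes\alpha\big)\;\approx_\eta\;W\reset_B(W^\dagger\psi W)W^\dagger\;\approx_\eta\;W\big(\proj0_B\otimes\beta\big)W^\dagger\;\approx_\eta\;\psi .
\end{equation}

To prepare $\rho$, keep only the gates of $W^\dagger V$ contained in $F^{+2d}$. By Fact~\ref{fact:cone}, this does not change the output marginal on $F$. Run these gates on the system qubits in $F$ and the ancillas in $F^{+2d}\setminus F$. The system qubits in $B$ are untouched and still hold $\ket0$, so no reset is needed. Then apply $W$ to the system.
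\end{proof}

\subsection{Minimizing the cost on strips}

A \emph{cut} is a vertical line between two adjacent columns. A family of cuts divides the lattice into \emph{strips}, and a lattice circuit \emph{respects} the cuts if none of its gates crosses one.

\begin{lemma}[Strip search]\label{lem:search}
Fix a set $A$ of sites and cuts whose strips have width at most $w$. Suppose that $c_A(V_*;\chi)=0$ for some depth-$D$ circuit $V_*$ respecting the cuts. Let $q=(2D+1)^2$ and $\kappa\in(0,\frac12]$. Suppose that $\bra\chi Q\ket\chi$ is known within $\kappa/(4^{q+1}n)$ for every Pauli string $Q$ supported in a ball of radius $D$. Then a depth-$D$ lattice circuit $V$ with $c_A(V;\chi)\le\kappa$ can be found in time $(nD/\kappa)^{\bigO(wD^2)}$.

If $D,w=\bigO(1)$, the gates of $V_*$ come from a known finite gate set, and the expectations are known exactly, then a circuit of cost zero can be found in time $\bigO(n)$.
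\end{lemma}

\begin{proof}
We consider only depth-$D$ circuits $V$ respecting the cuts. The operator $V\proj1_jV^\dagger$ is a combination of at most $4^q$ Pauli strings on the ball $\{j\}^{+D}$, with coefficients of modulus at most one. Substituting the known values thus gives an estimated cost $\hat c(V)$ that is within $\kappa/4$ of $c_A(V;\chi)$ for every $V$.

Let $\gamma=\kappa/(4nDq)$, and let $\Gamma$ be a $\gamma$-net of $\mathrm{SU}(4)$ in operator norm of size $\gamma^{-\bigO(1)}$, obtained by exponentiating a grid in the Lie algebra. Each term of the cost involves at most $Dq$ gates. Rounding the gates of $V_*$ to $\Gamma$ therefore gives a circuit of cost at most $2nDq\gamma=\kappa/2$. So a minimizer of $\hat c$ among circuits over $\Gamma$ has true cost at most $\kappa/2+2\cdot\kappa/4=\kappa$.

It remains to find a minimizer. No lightcone crosses a cut, so the strips can be treated separately. Divide a strip into blocks of $2D$ rows, the last possibly shorter, and assign each gate to the topmost block that it touches. A \emph{label} for a block is a choice of all gates assigned to it, in all $D$ layers. There are at most $K=(|\Gamma|+1)^{4wD^2}$ labels. A ball of radius $D$ meets at most two blocks, so each term of $\hat c$ depends only on two consecutive labels. The same holds for each requirement that two gates in a layer be disjoint, which we enforce by a term equal to $+\infty$ when it fails. The objective thus has the form
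\[
\sum_b f_b(\ell_b,\ell_{b+1}),
\]
where $\ell_b$ is the label of block $b$. Minimizing it is a shortest-path problem in a layered graph with one layer of at most $K$ vertices per block. Each term of $\hat c$ can be evaluated in time $2^{\bigO(q)}$, so the total time is $nK^22^{\bigO(q)}=(nD/\kappa)^{\bigO(wD^2)}$.

In the finite case let $\Gamma$ be the gate set. Then $\hat c$ is the true cost, its minimum is zero, and $K=\bigO(1)$.
\end{proof}

\subsection{Learning with ancillas (Proof of Claims 1 and 2 of Theorem~\ref{thm:state})}\label{sec:main}

Let $h=4d\lceil1/t\rceil$ and place cuts after columns $h,2h,3h,\dots$. Call them alternately \emph{odd} and \emph{even}. The \emph{band} of a cut consists of the sites in the $d$ columns on each side of it. Let $A$ be the set of sites outside the odd bands, and $B$ the set of sites outside the even bands. Distinct bands are at distance at least $h-2d+1>2d$. Hence the union $F$ of the even bands satisfies $F^{+2d}\subseteq A$.

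Let $V_*$ be $U$ with the gates that cross odd cuts deleted. For $j\in A$, no deleted gate is contained in $\{j\}^{+d}$, so $V_*\proj1_jV_*^\dagger=U\proj1_jU^\dagger$ by Fact~\ref{fact:cone}. Thus $c_A(V_*;\psi)=c_A(U;\psi)=0$. The same argument applies to $B$ and the even cuts.

Set $D=d$, $w=2h$ and $\kappa=\eps^2/9$. Lemma~\ref{lem:est}(a), with $k=q=(2d+1)^2$, $M\le4^qn$ and accuracy $\kappa/(4^{q+1}n)$, supplies the expectations needed in Lemma~\ref{lem:search}. Run that search once for $A$ with the odd cuts and once for $B$ with the even cuts. This gives circuits $V$ and $W$ with
\[
c_A(V;\psi)\le\eps^2/9,\qquad c_B(W;\psi)\le\eps^2/9 ,
\]
within the stated sample and time bounds. Lemma~\ref{lem:glue} turns them into a depth-$3d$ circuit with output $\rho\approx_\eps\psi$. A row of length $L$ meets at most $L/(2h)$ even cuts, and each needs at most $4d$ ancillas in that row. So there are at most $2dn/h\le tn$ ancillas. This proves Claim 1.

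For Claim 2, Lemma~\ref{lem:est}(b) and the finite case of Lemma~\ref{lem:search} give $V$ and $W$ of cost zero. Then $\rho=\psi$, and since $\psi$ is pure, the ancillas factor out. \qed

\subsection{Learning without ancillas (Proof of Claim 3 of Theorem~\ref{thm:state})}

Run Section~\ref{sec:main} with $t=1$, so that $h=4d$, to find $W$ with $c_B(W;\psi)=0$. Put $\ket\chi=W^\dagger\ket\psi=\ket0_B\otimes\ket\beta$. We will learn $\ket\chi$ by one more strip search, so we first show that this search has a solution.

\begin{lemma}[Preparing the bands]\label{lem:noanc}
There is a circuit $Y_*$ of depth $D=2^{\bigO(d^2)}$ that respects the odd cuts and satisfies $Y_*\ket{0^n}=\ket\chi$.
\end{lemma}

\begin{proof}
The state $\ket\chi=W^\dagger U\ket{0^n}$ has depth $2d$. Two sets at distance more than $4d$ have disjoint lightcones, so their joint marginal is a product. The even bands are more than $4d$ apart. Hence $\ket\beta$ is a product of pure states, one on each even band, and it suffices to prepare each of them inside its own strip between odd cuts.

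Divide such a band into blocks $E_1,\dots,E_r$ of $4d$ rows, the last possibly shorter. Let $E_b'$ be $E_b$ translated $2d$ columns to the left. It lies in the same strip and in $B$, so its qubits hold $\ket0$.

The parts of the band above and below $E_b$ have a product marginal $\sigma\otimes\tau$. This marginal is purified by $E_b$, so $\rank\sigma\cdot\rank\tau\le2^{|E_b|}$. We can therefore also purify $\sigma$ in $E_b$ and, separately, $\tau$ in $E_b'$. Two purifications differ by a unitary on the purifying system. So some unitary $T_b$ on $E_bE_b'$ makes the state a product across the bar in
\[
E_1E_1'\cdots E_{b-1}'E_b\ \big|\ E_b'E_{b+1}\cdots E_rE_r' .
\]
The $T_b$ have disjoint supports, and all the others act on one side of this bar. After all of them are applied, the state is a product across every bar. It is then a product of pure states on $E_1$, $E_1'E_2$, \dots, $E_{r-1}'E_r$, $E_r'$.

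To prepare the band, first prepare every second one of these factors, then the remaining ones, and then apply all $T_b^\dagger$. Each of the three rounds acts on disjoint rectangles of $\bigO(d^2)$ sites inside the strip. By Fact~\ref{fact:synth}, each round has depth $2^{\bigO(d^2)}$.
\end{proof}

The Pauli expectations of $\chi$ on balls of radius $D$ are linear combinations, computable from $W$, of those of $\psi$ on balls of radius $D+d$. This radius is a constant, so Lemma~\ref{lem:est}(b) gives all of them exactly from $\bigO(\log(n/\delta))$ samples, including those used to find $W$. Apply the first part of Lemma~\ref{lem:search} to $\chi$, with the odd cuts, depth $D$, $\kappa=\eps$, and the set of all sites. In time $(n/\eps)^{\bigO(1)}$ it returns a circuit $Y$ of cost at most $\eps$. By the union bound, $|\bra{0^n}Y^\dagger W^\dagger\ket\psi|^2\ge1-\eps$. The circuit $C=WY$ has depth $D+d=2^{\bigO(d^2)}$, which proves Claim 3. \qed

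\begin{thebibliography}{99}

\bibitem{HLB} H.-Y. Huang, Y. Liu, M. Broughton, I. Kim, A. Anshu, Z. Landau and J. R. McClean. Learning shallow quantum circuits. STOC 2024. Numbering refers to arXiv:2401.10095.

\bibitem{ANW} P. Arrighi, V. Nesme and R. Werner. Unitarity plus causality implies localizability. \emph{J. Comput. Syst. Sci.} 77, 372 (2011).

\bibitem{LL} Z. Landau and Y. Liu. Learning quantum states prepared by shallow circuits in polynomial time. arXiv:2410.23618 (2024).

\bibitem{Haah} J. Haah. Short remarks on shallow unitary circuits. \emph{Quantum} 9, 1940 (2025).

\bibitem{KKR} H.-S. Kim, I. H. Kim and D. Ranard. Learning state preparation circuits for quantum phases of matter. arXiv:2410.23544 (2024).

\bibitem{Hu} F. Hu, C. Kokail, M. Kornja\v{c}a, P. L. S. Lopes, W. Gong, S.-T. Wang, X. Gao and S. Ostermann. Learning and generating mixed states prepared by shallow channel circuits. arXiv:2604.01197 (2026).

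\bibitem{AHS} S. Arunachalam, Q. Huang and M. Sinha. Learning random quantum circuits and the emergence of pseudorandomness. arXiv:2609.39821 (2026).

\bibitem{Khatri} S. Khatri, R. LaRose, A. Poremba, L. Cincio, A. T. Sornborger and P. J. Coles. Quantum-assisted quantum compiling. \emph{Quantum} 3, 140 (2019).

\bibitem{Cerezo} M. Cerezo, A. Sone, T. Volkoff, L. Cincio and P. J. Coles. Cost function dependent barren plateaus in shallow parametrized quantum circuits. \emph{Nat. Commun.} 12, 1791 (2021).

\bibitem{Baker} B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM} 41, 153 (1994).

\bibitem{HKP} H.-Y. Huang, R. Kueng and J. Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nat. Phys.} 16, 1050 (2020).

\bibitem{Barenco} A. Barenco et al. Elementary gates for quantum computation. \emph{Phys. Rev. A} 52, 3457 (1995).

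\bibitem{Shende} V. V. Shende, S. S. Bullock and I. L. Markov. Synthesis of quantum-logic circuits. \emph{IEEE Trans. Comput.-Aided Des.} 25, 1000 (2006).

\end{thebibliography}
\end{document}
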